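\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,enumitem,graphicx,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Corruption Thresholds for Inductive Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inductive robust PCA we observe a corrupted copy of $F_1^\top W^*F_2$, where $F_1$ and $F_2$ are $d\times n$ feature matrices, and we wish to recover $W^*$. How much corruption can an efficient algorithm tolerate? Known guarantees allow an $O(1/d)$ fraction of each row and column, or a small constant fraction at random positions. For Gaussian features we give a polynomial-time algorithm and a matching lower bound against low-degree tests. Suppose that only a constant fraction $\alpha$ of the entries is clean, at arbitrary positions fixed in advance, and that an adversary controls all entries and features not involved in these. Our algorithm returns at most $\lfloor1/\alpha\rfloor$ candidates, one of them arbitrarily close to $W^*$, once $n\gtrsim d^{\lfloor1/\alpha\rfloor}\log d$. When $1/\alpha$ is not an integer the lower bound has the same exponent, already at rank one. We also find the thresholds when the positions depend on the features: $n=O(d)$ suffices up to a corrupted fraction of about $0.2615$, and beyond that point the exponent jumps to two. The one-column case determines the sample exponent of list-decodable Gaussian linear regression. It also passes the $0.239$ limit of decoding by linear programming.
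\end{abstract}

\section{INTRODUCTION}
\textit{Robust PCA} is the task of splitting a data matrix $M$ into a low-rank signal and a matrix $S^*$ of gross errors. In the \textit{inductive} version, row $i$ has a feature vector $x_i\in\R^d$, column $j$ has a feature vector $y_j\in\R^d$, and the signal is bilinear in them. With $F_1=[x_1,\dots,x_n]$ and $F_2=[y_1,\dots,y_n]$, the model is
\begin{equation}\label{eq:model}
M=F_1^\top W^*F_2+S^*+N^*,
\end{equation}
where $W^*\in\R^{d\times d}$ has rank $r$ and $N^*$ is small dense noise. \citet{nrt} recover $W^*$ by iterative hard thresholding when the features are incoherent and $S^*$ occupies an $O(1/d)$ fraction of each row and column. They ask how much features can help. Their open problems include tight upper and lower bounds for the inductive setting, and whether the corruption rate must depend on $d$ and on the condition number of the features.

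We study these questions for Gaussian features, with a budget only on the total number of corrupted entries. Given unlimited computation, $n=O(d)$ suffices at every constant corruption rate below one. For efficient algorithms the tolerable rate rises in steps as $\log n/\log d$ grows, and we locate the steps. Table~\ref{tab:summary} compares the results with earlier work.

\begin{table}[t]
\centering
\caption{Polynomial-time guarantees. Rows marked $\dagger$ concern a single column. When the clean fraction $\alpha$ is at most $1/2$, the output is a short list.}
\label{tab:summary}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\hline
Work & Features & Support & Corrupted fraction & Size $n$\\
\hline
\citet{clmw} & none & random & small constant & \\
\citet{hkz,netrapalli} & none & adaptive & $O(1/r)$ per row and column & \\
\citet{chiang} & incoherent & random & small constant & \\
\citet{nrt} & incoherent & adaptive & $O(1/d)$ per row and column & \\
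\citet{dmt}$^\dagger$ & Gaussian & adaptive & below $0.239$ & $O(d)$\\
\citet{kkk}$^\dagger$ & Gaussian & oblivious & $1-\alpha$ & $d^{O(1/\alpha^4)}$\\
\hline
\textbf{This work} & Gaussian & oblivious & $1-\alpha$ & $O(d^{\lfloor1/\alpha\rfloor}\log d)$\\
\textbf{This work} & Gaussian & adaptive & below $0.261$ & $O(d)$\\
\textbf{This work} & Gaussian & adaptive & $1-\alpha$ & $d^{O(1/\alpha^2)}$\\
\hline
\end{tabular}}
\end{table}

\subsection{HEAVY CORRUPTION: MOTIVATION}
Without features, a row whose entries are all corrupted is lost. With features, all rows share the parameter $W^*$, so the clean entries can speak for the rest wherever they lie.

\begin{example}[\textbf{Ratings dominated by fake accounts}]
A recommendation service holds features for its users and products. An attacker alters ratings and also registers accounts whose features and ratings are both invented. If most ratings are false, the attacker can simulate several competing preference models, and no method can tell which one is real. The service can still hope for a short list of models that contains the real one. A few verified ratings then suffice to choose from the list.
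\end{example}

\subsection{RELATED WORK}
\paragraph{Transductive setting:} For arbitrary supports, convex \citep{cspw,hkz} and non-convex \citep{netrapalli} methods correct an $O(1/r)$ fraction of each row and column of an incoherent matrix. For random supports, \citet{clmw} correct a small constant fraction.

\paragraph{Inductive setting:} \citet{chiang} extend the random-support guarantee to \eqref{eq:model}, and \citet{nrt} treat arbitrary supports. Both assume incoherence conditions, which allow more general features than ours.

\paragraph{One column:} With a single column, the problem is robust linear regression, or equivalently the decoding of a Gaussian linear code \citep{ct}. For $n=O(d)$, $\ell_1$ minimization corrects a fraction of about $0.239$ and no more \citep{dmt}. Non-convex $\ell_p$ objectives approach $1/2$, but no efficient way to minimize them is known \citep{kp}. In the list-decodable model \citep{csv}, \citet{kkk} and \citet{ry} give sum-of-squares algorithms that use $d^{\mathrm{poly}(1/\alpha)}$ samples. We know of no analysis with an exponent of order below $\alpha^{-2}$. \citet{dkpps} prove statistical query and low-degree lower bounds with exponent of order $\alpha^{-1/2}$.

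\paragraph{Borrowed techniques:} Improving a regression estimate along a direction found from residual moments is an idea of \citet{ll}. Moments conditioned on bins of the response are used by \citet{dikz}. For independent samples from a fixed single-index model, \citet{damian} show that the first nonzero conditional Hermite moment governs the sample exponent. Our down-weighting step is the filter of \citet{dkklms}, and our passage from columns to matrices adapts the list decoder for product codes of \citet{ggr}. The lower bound uses the moment-matching scheme of \citet{dks} and \citet{dkpps}, with a low-degree calculation like that of \citet{mw}. The fact that the Christoffel function bounds the atoms of a law with given moments is classical \citep{akhiezer}.

\subsection{OUR CONTRIBUTIONS}
Our main observation is that one scalar moment problem controls both the algorithm and the lower bound. When features can be forged, it has an exact solution.
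\begin{enumerate}[nolistsep]
\item \textit{Assumptions (Section~\ref{sec:assume}):} We need no bound on the rank of $W^*$ or on the corruption of any single row. The features may be corrupted too.
\item \textit{Thresholds (Section~\ref{sec:rate}):} For each of four corruption models we define critical clean fractions $\alpha_1\ge\alpha_2\ge\cdots$. We compute them exactly in two models and up to an absolute constant in the other two.
\item \textit{Guarantees (Sections~\ref{sec:column} and~\ref{sec:matrix}):} If $\alpha>\alpha_m$, then $n=O(d^m\log d)$ suffices for recovery in polynomial time, with linear convergence and stability to noise.
\item \textit{Lower bounds (Section~\ref{sec:lower}):} If $\alpha<\alpha_m$, then low-degree tests need $n$ nearly as large as $d^{m+1}$, or $d^{m+1/2}$ when the features cannot be forged.
\end{enumerate}
The lower bounds are unconditional statements about low-degree tests. As evidence against all efficient algorithms, they carry the usual caveat that this method has exceptions \citep{zswb,jv}.

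\section{PROBLEM SETUP}

\subsection{NOTATION AND PRELIMINARIES}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The rank-$\ell$ truncated SVD of $A$ is $\cP_\ell(A)$. The standard normal law on $\R$ is $\gamma$, with density $\varphi$ and orthonormal Hermite polynomials $h_0,h_1,\dots$.

The Hermite tensor of order $k$ is $H_k(x)=(k!)^{-1/2}\,\E_g(x+\mathrm{i}g)^{\otimes k}$, where $g\sim N(0,I_d)$. We view it as a $d^{\lceil k/2\rceil}\times d^{\lfloor k/2\rfloor}$ matrix. For unit vectors $e$ and all tensors $P$,
\begin{equation}\label{eq:hermite}
\ip{H_k(x)}{e^{\otimes k}}=h_k(\ip xe),\qquad \E_{x\sim N(0,I_d)}\ip{P}{H_k(x)}^2\le\|P\|_F^2,
\end{equation}
with equality for symmetric $P$. Tensors of different orders are uncorrelated.

Fix an integer $m\ge1$. Put $\mathbf h=(h_0,\dots,h_m)$ and
\begin{equation}\label{eq:K}
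K(t)=\|\mathbf h(t)\|^2,\qquad p_b(t)=\frac{\ip{\mathbf h(t)}{\mathbf h(b)}^2}{K(b)}.
\end{equation}
Thus $1/K$ is the Christoffel function, and $\int K\,d\gamma=m+1$. The polynomial $p_b$ is nonnegative, and $p_b(b)=K(b)$. It is the square of a polynomial of degree at most $m$ and unit norm, so
\begin{equation}\label{eq:expand}
p_b=1+\sum_{k=1}^{2m}c_k(b)h_k,\qquad \sum_{k}|c_k(b)|\le A_m,
\end{equation}
where $A_m$ depends only on $m$. Unless stated otherwise, constants may depend on $\alpha$ and $m$.

\subsection{ASSUMPTIONS}\label{sec:assume}
\begin{enumerate}[nolistsep]
\item \textit{Gaussian features:} The $2n$ genuine feature vectors are independent $N(0,I_d)$.
\item \textit{Clean entries:} There is an unknown set $\Omega\subseteq[n]^2$ with $|\Omega|\ge\alpha n^2$. For $(i,j)\in\Omega$, the observed $x_i$ and $y_j$ are genuine and $|M_{ij}-x_i^\top W^*y_j|\le\nu$.
\item \textit{Known bounds:} We are given $\alpha$, $\nu$ and a bound $c_W\ge\|W^*\|_F$.
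\end{enumerate}
An adversary chooses $W^*$, the noise and the other entries after seeing the features. Two further choices give four models. The support is \textit{oblivious} if $\Omega$ is independent of the genuine features, and \textit{adaptive} if it may depend on them. The features are \textit{trusted} if all observed vectors are genuine, and \textit{forgeable} if those that take part in no clean entry may be replaced arbitrarily.

The \textit{one-column problem} has the same four models. Its input is $(x_i,b_i)_{i\le n}$. On an unknown clean set $G$ with $|G|\ge\alpha n$, the vector $x_i$ is genuine and $|b_i-\ip{x_i}{w^*}|\le\nu$. The oblivious forgeable model is list-decodable regression. The adaptive forgeable model is strong contamination. The adaptive trusted model is the decoding problem of \citet{ct}.

\begin{remark}[\textbf{Ill-conditioned features}]
Trusted Gaussian features may have any unknown nonsingular covariance. The matrix $(FF^\top)^{-1/2}F$ is uniformly distributed among matrices with orthonormal rows. Multiplying it on the left by the square root of an independent standard Wishart matrix with $n$ degrees of freedom gives standard Gaussian features with the same row space. We then recover $W^*$ in these coordinates. This changes $c_W$, which enters only the logarithm in the running time.
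\end{remark}

\subsection{CORRUPTION RATE}\label{sec:rate}
Think of $t$ as the coordinate of a feature vector along a unit vector $w^*$, and of $b$ as the response. The adversary wants $b$ to reveal nothing about the low moments of $t$.

\begin{definition}[\textbf{Camouflage}]
A law $\pi$ of $(t,b)\in\R^2$ is a camouflage of order $k$ with profile $\rho:\R\to[0,1]$ if:
\begin{enumerate}[nolistsep,label=(C\arabic*)]
\item $\pi$ dominates the measure $\rho(t)\gamma(dt)\delta_t(db)$ on the diagonal;
\item the law of $t$ has a bounded density with respect to $\gamma$;
\item $\E_\pi[h_j(t)\mid b]=0$ for $1\le j\le k$.
\end{enumerate}
Its clean mass is $\int\rho\,d\gamma$. To be admissible, it must have constant $\rho$ in the oblivious models and $t\sim\gamma$ in the trusted models. The threshold $\alpha_m$ of a model is the supremum of the clean masses of its admissible camouflages of order $2m$.
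\end{definition}

\begin{proposition}[\textbf{Values of the thresholds}]\label{prop:values}
Choose $\lambda$ so that $\int_{\{K\le\lambda\}}K\,d\gamma=1$.
\begin{enumerate}[nolistsep,label=(\alph*)]
\item With forgeable features,
\[
\alpha_m=\frac1{m+1}\quad\text{(oblivious)},\qquad \alpha_m=\gamma(K\le\lambda)=\Theta(m^{-1/2})\quad\text{(adaptive)}.
\]
Moreover, every $\alpha<\alpha_m$ is exceeded by the clean mass of an admissible camouflage of order $2m+1$.
\item With trusted features, $\alpha_m$ is at most the corresponding value in (a), and at least an absolute constant times that value. In the adaptive trusted model, $\alpha_1>0.52$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:values}. With forgeable features, the critical corrupted fractions $1-\alpha_m$ are as follows (the last row is rounded).
\begin{center}
\begin{tabular}{lcccc}
\hline
Size $n$, up to logarithms & $d$ & $d^2$ & $d^3$ & $d^m$\\
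\hline
Oblivious & $1/2$ & $2/3$ & $3/4$ & $1-1/(m+1)$\\
Adaptive & $0.2615$ & $0.359$ & $0.431$ & $1-\Theta(m^{-1/2})$\\
\hline
\end{tabular}
\end{center}

\subsection{ALGORITHM}\label{sec:algo}
We decode every row and column separately, and then reconcile the answers. The constants $B,\theta,\tau,\ell,\kappa,j_0,\Gamma,C_0,C_2$ are fixed in Section~\ref{sec:analysis}. There are two auxiliary operations.

\paragraph{Down-weighting:} Weights $\omega_i$ start at one. Given scores $a_i\ge0$ with $\sum_i\omega_ia_i>0$, a round replaces $\omega_i$ by $\omega_i(1-a_i/a_{\max})$, where $a_{\max}$ is the largest score of a point of positive weight. Each round zeroes a weight, so there are at most $n$ rounds. A point loses weight in proportion to $\omega_ia_i$, and the total loss is at most $n$. Hence:
\begin{quote}
(F) If in every round the genuine features contribute at most a $\zeta$ fraction of $\sum_i\omega_ia_i$, then they lose total weight at most $\zeta n$.
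\end{quote}

\paragraph{Pruning:} $\textsc{Prune}(\cL,s)$ acts on a finite list $\cL$, using data $(z_i,b_i)_{i\le N}$ with $z_i$ in a Euclidean space. With $L=\lfloor1/\alpha\rfloor+1$, fix $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
L(\alpha-2\delta)-\tbinom L2\delta>1,
\end{equation}
and put $\chi=1+2/\sqrt\delta$. Let $A(v)$ be the set of undeleted indices with $|b_i-\ip{z_i}v|\le\chi s$. Call $v,v'$ \textit{far} if $\|v-v'\|>72\chi s/\delta^4$. While some far pair in $\cL$ has $|A(v)\cap A(v')|>\delta N$, delete the indices in this intersection. Then return a maximal pairwise far subset of $\{v\in\cL:|A(v)|\ge(\alpha-2\delta)N\}$. Deletions last only for the current call.

\begin{algorithm}[ht]
\caption{$\textsc{Refine}(u,s)$: one step on a single column}
\begin{algorithmic}[1]
\STATE Split $[-B-1,B+1]$ into $Q=\lceil(2B+2)/\theta\rceil$ equal intervals. Each interval defines a bin $J$, consisting of the $i$ for which $(b_i-\ip{x_i}u)/s$ lies in it.
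\STATE Set all weights to one. For each bin $J$ and $1\le k\le2m$, maintain $T_{J,k}=\frac1n\sum_{i\in J}\omega_iH_k(x_i)$.
\WHILE{some $\|\cP_\ell(T_{J,k})\|_*>\ell\tau/2$}
\STATE Take the compact SVD $\cP_\ell(T_{J,k})=U\Sigma V^\top$. Down-weight with $a_i=\one(i\in J)\,|\ip{UV^\top}{H_k(x_i)}|$.
\ENDWHILE
\STATE Reshape each $\cP_\ell(T_{J,k})$ to a $d\times d^{k-1}$ matrix. Collect its left singular vectors $v$ with singular value at least $\tau/4$.
\RETURN $u$ and all vectors $u\pm sv/(4\ell)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Decode}$: a single column, given $R\ge\|w^*\|$ and $\epsilon>0$}
\begin{algorithmic}[1]
\STATE $\cL\leftarrow\{0\}$ and $s\leftarrow R$.
\WHILE{$s>\epsilon+C_0\nu$}
\STATE For $j=0,\dots,j_0-1$ in turn, set $\cL\leftarrow\bigcup_{u\in\cL}\textsc{Refine}(u,\kappa^js)$.
\STATE $\cL\leftarrow\textsc{Prune}(\cL,\kappa^{j_0}s)$ and $s\leftarrow s/2$.
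\ENDWHILE
\RETURN $\cL$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Inductive robust PCA by list decoding}\label{alg:main}
\begin{algorithmic}[1]
\STATE Put $\alpha'=(\alpha+\alpha_m)/2$ and $\beta=\alpha-\alpha'$. Run $\textsc{Decode}$ with clean fraction $\alpha'$ and $R=c_W\sqrt{2n}$ on each row $(y_j,M_{ij})_j$ and each column $(x_i,M_{ij})_i$. Call the lists $\mathcal A_i$ and $\mathcal B_j$, and put $s=\epsilon+C_0\nu$.
\STATE Starting from unit weights, while $\|\sum_i\omega_ix_ix_i^\top\|>16n/\beta$, down-weight with $a_i=\ip{x_i}v^2$ for a top unit eigenvector $v$. Let $I=\{i:\omega_i\ge1/2\}$.
\FOR{each column $j$ and each $v\in\mathcal B_j$}
\STATE Accept the pairs $(i,a)$ with $i\in I$, $a\in\mathcal A_i$ and $|\ip a{y_j}-\ip{x_i}v|\le2\Gamma s$.
\STATE Minimize $\sum_{(i,a)\text{ accepted}}\|a-W^\top x_i\|$ over $\|W\|_F\le c_W$, to additive error $ns$. Add the result to $\cL$, which starts empty.
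\ENDFOR
\RETURN $\textsc{Prune}(\cL,C_2s)$, run with clean fraction $\alpha$ on the $n^2$ pairs $(x_iy_j^\top,M_{ij})$.
\end{algorithmic}
\end{algorithm}

\subsection{COMPUTATIONAL COMPLEXITY}
We count real arithmetic operations and charge cubic time for an SVD. Since $d^m\le n$, each $T_{J,k}$ has at most $n$ rows and columns. Thus $\textsc{Refine}$ takes $O(n^4)$ time. On every input it returns $O(1)$ vectors (Lemma~\ref{lem:refine}), as does $\textsc{Prune}$ (Lemma~\ref{lem:prune}). Hence $\textsc{Decode}$ takes $O(n^4\log(2+R/\epsilon))$ time.

Algorithm~\ref{alg:main} makes $2n$ such calls and solves $O(n)$ convex programs with $O(n)$-Lipschitz objectives. With the ellipsoid method, its running time is polynomial in $n$ and $\log(2+c_W/\epsilon)$. The degree of this polynomial is absolute. The leading constant depends on $\alpha$ and $m$, is very large, and has not been optimized.

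\section{ANALYSIS}\label{sec:analysis}
\subsection{PROOF OUTLINE}
Let $u$ be the current estimate in the one-column problem, and let $t_i$ be the coordinate of $x_i$ along $w^*-u$. The clean points in one bin have nearly the same $t_i$, so they form an approximate atom. If the first $2m$ moments of the bin are Gaussian, an atom at $t$ can make up at most a $1/K(t)$ fraction of it. In this sense, hiding a clean point at $t$ uses up $K(t)$ points of the sample. The mean of $K$ is $m+1$, so an oblivious adversary cannot hide more than a $1/(m+1)$ fraction. An adaptive adversary keeps the clean points at which $K$ is smallest.

Above the threshold, some bin therefore has a large Hermite moment along $w^*-u$. Down-weighting ensures that each moment matrix has only a bounded number of large singular values. This gives a bounded number of directions, one of which reduces the error. Pruning stops the list from growing. Below the threshold, a camouflage gives the hard instance.

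\subsection{ONE-COLUMN CASE}\label{sec:column}
Throughout, the size condition is
\begin{equation}\label{eq:size}
n\ge Cd\quad(m=1),\qquad n\ge Cd^m\log(2d)\quad(m\ge2).
\end{equation}

\begin{theorem}[\textbf{One column: recovery above the threshold}]\label{thm:column}
Fix any of the four models, an integer $m\ge1$ and $\alpha>\alpha_m$. There is a constant $C$ such that, under \eqref{eq:size}, the following holds with probability at least $0.99$. For all choices of the adversary with $\|w^*\|\le R$, $\textsc{Decode}$ returns at most $\lfloor1/\alpha\rfloor$ vectors, one of which is within $\epsilon+C_0\nu$ of $w^*$.
\end{theorem}

\begin{proof}
Condition on the event of Lemma~\ref{lem:regular}, with $\eta$ a small enough constant. Take $\theta$ and $\kappa$ from Lemmas~\ref{lem:bin} and~\ref{lem:refine}, and $C_1$ from Lemma~\ref{lem:prune}. Choose $j_0$ with $C_1\kappa^{j_0}\le1/2$, and put $C_0=1/(\theta\kappa^{j_0})$.

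We show by induction that $\cL$ contains a vector within $s$ of $w^*$ each time the loop condition is tested. This holds initially. Inside the loop we have $\nu\le\theta\kappa^{j_0}s$. So $j_0$ applications of Lemma~\ref{lem:refine} give a vector within $\kappa^{j_0}s$ of $w^*$. Conditions (R1) and (R2) imply \eqref{eq:prune} when $\eta\le\delta^2/2$. By Lemma~\ref{lem:prune}, the pruned list has at most $\lfloor1/\alpha\rfloor$ elements, one of them within $C_1\kappa^{j_0}s\le s/2$ of $w^*$.
\end{proof}

\begin{lemma}[\textbf{Regularity of the genuine features}]\label{lem:regular}
Let $\eta\in(0,1/2]$, and let $x_1^\circ,\dots,x_n^\circ$ be independent $N(0,I_d)$. Fix at most $n$ subsets of $[n]$ independently of these vectors. If \eqref{eq:size} holds with $C=C(m,\eta)$, then with probability at least $0.995$ the following hold for all unit $e$ and $1\le k\le2m$.
\begin{enumerate}[nolistsep,label=(R\arabic*)]
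\item $|\sum_ih_k(\ip{x_i^\circ}e)|\le\eta n$. In particular, $\sum_i\ip{x_i^\circ}e^2\le2n$.
\item For every interval $A$, for $G=[n]$ and for each fixed subset $G$,
\[
\big|\#\{i\in G:\ip{x_i^\circ}e\in A\}-|G|\gamma(A)\big|\le\eta n.
\]
\item $\sum_i|\ip P{H_k(x_i^\circ)}|\le n(\|P\|_F+\eta\|P\|_*)$ for all matrices $P$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:regular}. In the oblivious models we take the clean sets as the fixed subsets. The remaining lemmas are deterministic.

\begin{lemma}[\textbf{Some bin has a large Hermite moment}]\label{lem:bin}
Let $\alpha>\alpha_m$. There are constants $B>0$ and $\theta,\tau,\zeta,\eta\in(0,1/2]$ with the following property. Assume (R1), (R2), $s/2\le\|w^*-u\|\le s$ and $\nu\le\theta s$. Let $e=(w^*-u)/\|w^*-u\|$ and $t_i=\ip{x_i}e$. If the weights $\omega\in[0,1]^n$ remove at most $\zeta n$ from the genuine features, then for some bin $J$ and some $1\le k\le2m$,
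\[
\Big|\frac1n\sum_{i\in J}\omega_ih_k(t_i)\Big|\ge\tau.
\]
\end{lemma}

\begin{proof}
\textit{Forgeable features.} Let $G'=\{i\in G:|t_i|\le B\}$. We first find $B$ and $\xi>0$ such that, for small $\eta$,
\begin{equation}\label{eq:energy}
\sum_{i\in G'}K(t_i)\ge(1+\xi)n.
\end{equation}
Let $\psi=K\one_{[-B,B]}$, so that the left side is $\sum_{i\in G}\psi(t_i)$. By integration by parts, (R2) controls the sum of any fixed function of bounded variation up to $O(\eta n)$.

In the oblivious model this gives $\frac1n\sum_G\psi(t_i)\ge\alpha\int\psi\,d\gamma-O(\eta)$. As $B\to\infty$, the main term tends to $\alpha(m+1)>1$. In the adaptive model, use $\psi\ge\lambda-(\lambda-\psi)_+$ and extend the sum of $(\lambda-\psi)_+$ to all $n$ genuine features:
\[
\frac1n\sum_{i\in G}\psi(t_i)\ge\lambda\alpha-\int(\lambda-\psi)_+\,d\gamma-O(\eta).
\]
The integral tends to $\int(\lambda-K)_+\,d\gamma=\lambda\alpha_m-1$, so the main term tends to $1+\lambda(\alpha-\alpha_m)>1$. Choosing first $B$ and then $\eta$ proves \eqref{eq:energy}.

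For clean $i$, the normalized residual is within $\theta$ of $t_i\|w^*-u\|/s$. So every $i\in G'$ lies in a bin, and two such indices in one bin satisfy $|t_i-t_{i'}|\le6\theta$. By uniform continuity, choose $\theta$ so that $p_b(t)\ge K(t)-\xi/4$ whenever $b,t\in[-B,B]$ and $|b-t|\le6\theta$. Choose $\zeta\le\xi/(4\max_{[-B,B]}K)$.

For each bin $J$ that meets $G'$, let $b_J$ be the value $t_i$ of one point of $J\cap G'$. Since $p_{b_J}\ge0$, summing over these bins gives
\[
\sum_J\sum_{i\in J}\omega_ip_{b_J}(t_i)\ge\sum_{i\in G'}\omega_i\big(K(t_i)-\xi/4\big)\ge(1+\xi/2)n.
\]
By \eqref{eq:expand}, the left side is at most $n+QA_m\max_{J,k}|\sum_{i\in J}\omega_ih_k(t_i)|$. Any $\tau\le\xi/(2QA_m)$ therefore works.

\textit{Trusted features.} Suppose that no constants work. For each integer $N\ge2$, take a counterexample with $B=N$, $\theta=\zeta=\eta=1/N$ and $\tau=1/(NQ)$. Put $\tilde b_i=(b_i-\ip{x_i}u)/\|w^*-u\|$. Let $\pi_N$ be the empirical law of $(t_i,\tilde b_i)$ on $\R\times[-\infty,\infty]$.

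By (R2), the $t$-marginals converge weakly to $\gamma$. Along a subsequence, $\pi_N$ converges to a law $\pi$, and its clean part converges to a measure of mass at least $\alpha$ that is dominated by $\pi$. This measure lies on the diagonal, because $|\tilde b_i-t_i|\le2\theta$ on $G$. Thus (C1) and (C2) hold, with $t\sim\gamma$ and clean mass at least $\alpha$. In the oblivious model, (R2) for $G$ shows that the profile is constant.

By (R1), the $2m$-th moments of $t$ converge to that of $\gamma$. So $h_k(t)$ is uniformly integrable under the $\pi_N$ for $k\le2m$. Let $\psi$ be Lipschitz with compact support. For large $N$, $\psi(\tilde b_i)$ vanishes outside the bins, and $\tilde b_i$ varies by at most $2\theta$ within a bin. Hence, for $1\le k\le 2m$,
\[
\Big|\frac1n\sum_i\omega_ih_k(t_i)\psi(\tilde b_i)\Big|\le Q\tau\|\psi\|_\infty+2\theta\,\mathrm{Lip}(\psi)\,\frac1n\sum_i|h_k(t_i)|\longrightarrow0.
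\]
Uniform integrability lets us drop the weights and pass to the limit. So $\E_\pi[h_k(t)\mid b]=0$ on $\{|b|<\infty\}$. Since $\E_\pi h_k(t)=0$, also $\E_\pi[h_k(t)\one(|b|=\infty)]=0$. Replacing infinite values of $b$ by zero gives an admissible camouflage of order $2m$ with clean mass at least $\alpha>\alpha_m$. This is a contradiction.
\end{proof}

\begin{lemma}[\textbf{Error decay}]\label{lem:refine}
Let $\ell=\lceil16/(\tau\zeta)^2\rceil$ and $\kappa=(1-1/(16\ell^2))^{1/2}$. On every input, $\textsc{Refine}$ returns at most $1+16mQ\ell^2$ vectors. Assume (R1)--(R3), with $\eta\le\ell^{-1/2}$ small enough for Lemma~\ref{lem:bin}. If $\|w^*-u\|\le s$ and $\nu\le\theta s$, then one returned vector is within $\kappa s$ of $w^*$.
\end{lemma}

\begin{proof}
When the loop ends, the top $\ell$ singular values of each $T=T_{J,k}$ sum to at most $\ell\tau/2$. Hence
\begin{equation}\label{eq:spectral}
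\|\cP_\ell(T)\|_F\le\ell\tau/2,\qquad\|T-\cP_\ell(T)\|\le\tau/2.
\end{equation}
Reshaping preserves the Frobenius norm, so each reshaped matrix has at most $4\ell^2$ singular values of size at least $\tau/4$. This bounds the output size.

Let $\sigma=\|w^*-u\|$. If $\sigma<s/2$, then $u$ itself suffices, so assume $\sigma\ge s/2$. In each down-weighting round,
\[
\sum_i\omega_ia_i\ge n\ip{UV^\top}{T_{J,k}}>n\ell\tau/2.
\]
By (R3), the genuine features contribute at most $n(\sqrt\ell+\eta\ell)\le2n\sqrt\ell$. Their share is at most $4/(\tau\sqrt\ell)\le\zeta$. By (F), Lemma~\ref{lem:bin} applies to the final weights. By \eqref{eq:hermite}, some $T=T_{J,k}$ then has $|\ip T{e^{\otimes k}}|\ge\tau$.

The matrix form of $e^{\otimes k}$ has rank one and unit norm, so \eqref{eq:spectral} gives $|\ip{\cP_\ell(T)}{e^{\otimes k}}|\ge\tau/2$. Let $Z$ be the reshaped matrix. Then
\[
\frac{\tau^2}4\le\|Z^\top e\|^2\le\frac{\tau^2}{16}+\frac{\ell^2\tau^2}4\max_v\ip ve^2,
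\]
where $v$ ranges over the collected singular vectors. So some $v$ has $|\ip ve|\ge1/(2\ell)$. With the correct sign, $u'=u\pm sv/(4\ell)$ satisfies
\[
\|w^*-u'\|^2\le\sigma^2-\frac{\sigma s}{4\ell^2}+\frac{s^2}{16\ell^2}\le\kappa^2s^2.\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Pruning}]\label{lem:prune}
On every input, $\textsc{Prune}(\cL,s)$ returns at most $\lfloor1/\alpha\rfloor$ elements. Suppose that $|G|\ge\alpha N$, that $|b_i-\ip{z_i}{w^*}|\le s$ on $G$, and that for all unit $e$,
\begin{equation}\label{eq:prune}
\sum_{i\in G}\ip{z_i}e^2\le4N,\qquad\#\{i\in G:|\ip{z_i}e|\le\delta^4/36\}\le\delta^2N.
\end{equation}
If $\cL$ has an element within $s$ of $w^*$, then the output has one within $C_1s$, where $C_1=1+72\chi/\delta^4$.
\end{lemma}

\begin{proof}
The sets $A(v)$ of the returned elements have size at least $(\alpha-2\delta)N$, and their pairwise intersections have size at most $\delta N$. By inclusion--exclusion and \eqref{eq:delta}, there are fewer than $L$ of them.

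If $v,v'$ are far and $i\in A(v)\cap A(v')$, then $|\ip{z_i}{v-v'}|\le2\chi s\le\delta^4\|v-v'\|/36$. So each deletion removes at most $\delta^2N$ elements of $G$. There are at most $1/\delta$ deletions, which together remove at most $\delta N$ elements of $G$.

Now let $\|v-w^*\|\le s$. By \eqref{eq:prune}, at most $\delta N$ indices in $G$ have $|\ip{z_i}{v-w^*}|>2s/\sqrt\delta$. Thus $|A(v)|\ge(\alpha-2\delta)N$ at the end. By maximality, some returned element is not far from $v$.
\end{proof}

\subsection{MATRIX CASE}\label{sec:matrix}
\begin{theorem}[\textbf{Matrix case: recovery above the threshold}]\label{thm:matrix}
Fix any of the four models, an integer $m\ge1$ and $\alpha>\alpha_m$. There is a constant $C$ such that, under \eqref{eq:size}, the following holds with probability at least $0.99$. For all choices of the adversary, Algorithm~\ref{alg:main} returns at most $\lfloor1/\alpha\rfloor$ matrices, one of which satisfies
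\[
\|\widehat W-W^*\|_F\le C(\epsilon+\nu).
\]
\end{theorem}

\begin{remark}
(1) For $\alpha>1/2$ the output is a single matrix. (2) In the oblivious models we may take $m=\lfloor1/\alpha\rfloor$. (3) Independent $N(0,\sigma^2)$ noise is covered with $\nu=O(\sigma)$, by moving its few large entries out of $\Omega$. (4) With unlimited computation, $n=O(d)$ suffices for every constant $\alpha>0$. It is enough to apply $\textsc{Prune}$ to a fine net, since the last step of the proof below uses regularity only with $m=1$.
\end{remark}

\begin{proof}
Apply Lemma~\ref{lem:regular} to the row features and to the column features, with $\eta$ chosen last. In the oblivious models, the fixed subsets are the clean sets of the columns and of the rows.

\textit{A small-ball bound.} For $c\ge\eta$ and $\Delta\ne0$,
\begin{equation}\label{eq:smallball}
\#\{i:\ x_i\text{ is genuine},\ \|\Delta^\top x_i\|\le c\|\Delta\|_F\}\le4cn.
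\end{equation}
To see this, write $\Delta\Delta^\top=\|\Delta\|_F^2\sum_lq_le_le_l^\top$ with unit vectors $e_l$ and a probability vector $q$. For each counted $i$, Markov's inequality shows that the $l$ with $|\ip{x_i}{e_l}|\le2c$ have $q$-mass at least $3/4$. For each $l$, (R2) allows at most $(2c+\eta)n\le3cn$ such $i$. Averaging over $l$ proves \eqref{eq:smallball}.

\textit{The lists.} Call a row or column \textit{good} if it has at least $\alpha'n$ clean entries. Since $|\Omega|\ge\alpha n^2$, at least $\beta n$ rows and $\beta n$ columns are good, and their features are genuine. The proof of Theorem~\ref{thm:column} applies to all of them at once. So each good row has some $a\in\mathcal A_i$ with $\|a-W^{*\top}x_i\|\le s$. Each good column has some $v_j\in\mathcal B_j$ for which $f_j=v_j-W^*y_j$ has norm at most $s$. The value of $R$ is valid because, by (R1), genuine features have norm at most $\sqrt{2n}$. Every list has at most $\ell_0=\lfloor1/\alpha'\rfloor$ elements.

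By (R1), (F) applies to Step 2 with $\zeta=\beta/8$. So $I$ omits at most $\beta n/4$ genuine rows, and
\begin{equation}\label{eq:cov}
\Big\|\sum_{i\in I}x_ix_i^\top\Big\|\le32n/\beta.
\end{equation}

\textit{One column identifies the wrong candidates.} For a pair $(i,a)$ with $i\in I$ and $a\in\mathcal A_i$, put $g=a-W^{*\top}x_i$. Call the pair \textit{accurate} if $\|g\|\le s$, and \textit{wrong} if $\|g\|>3\Gamma^3s$. For a good column $j$, Step 4 with $v=v_j$ tests the quantity
\[
\ip a{y_j}-\ip{x_i}{v_j}=\ip g{y_j}-\ip{x_i}{f_j}.
\]
It can reject an accurate pair or accept a wrong one only in three cases.
\begin{enumerate}[nolistsep]
\item $|\ip{x_i}{f_j}|>\Gamma s$. By \eqref{eq:cov}, each good column has at most $32\ell_0n/(\beta\Gamma^2)$ such pairs.
\item The pair is accurate and $|\ip g{y_j}|>\Gamma s$. By (R1), each pair has at most $2n/\Gamma^2$ such columns.
\item The pair is wrong and $|\ip g{y_j}|\le3\Gamma s<\|g\|/\Gamma^2$. By (R2) with $\eta\le\Gamma^{-2}$, each pair has at most $2n/\Gamma^2$ such columns.
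\end{enumerate}
There are at most $\ell_0n$ pairs and at least $\beta n$ good columns. So some good column errs on at most $\delta_0n$ pairs, where $\delta_0=34\ell_0/(\beta\Gamma^2)$. Choose $\Gamma\ge1$ so large that $\delta_0\le\beta/4$ and $\sqrt{32\ell_0\delta_0/\beta}\le\beta^2/128$. This column accepts at most $\delta_0n$ wrong pairs, and it accepts accurate pairs from at least $\beta n/2$ genuine rows.

\textit{The convex program.} Let $W$ be the result of Step 5 for this column and $v_j$, and put $\Delta=W-W^*$. Comparing objective values at $W$ and $W^*$ and using the triangle inequality gives
\[
\sum_{\text{not wrong}}\|\Delta^\top x_i\|-\sum_{\text{wrong}}\|\Delta^\top x_i\|\le ns+2\sum_{\text{not wrong}}\|g\|\le(1+6\Gamma^3\ell_0)ns,
\]
where all sums run over accepted pairs. By \eqref{eq:smallball} with $c=\beta/16$, the first sum is at least $\beta^2n\|\Delta\|_F/64$. By Cauchy--Schwarz and \eqref{eq:cov}, the second is at most
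\[
n\sqrt{32\ell_0\delta_0/\beta}\,\|\Delta\|_F\le\beta^2n\|\Delta\|_F/128.
\]
Thus $\|\Delta\|_F\le C_2s$, where $C_2=128(1+6\Gamma^3\ell_0)/\beta^2$.

\textit{The final pruning.} It remains to check \eqref{eq:prune} with $N=n^2$ and $G=\Omega$. Let $\|E\|_F=1$. Two applications of (R1) give $\sum_\Omega(x_i^\top Ey_j)^2\le4n^2$. Put $c=\delta^2/6$. By \eqref{eq:smallball}, at most $4cn$ genuine rows have $\|E^\top x_i\|\le c$. In every other genuine row, (R2) allows at most $2cn$ genuine columns with $|x_i^\top Ey_j|\le c^2$. The total is at most $6cn^2=\delta^2n^2$. Since $\nu\le C_2s$, Lemma~\ref{lem:prune} completes the proof.
\end{proof}

\subsection{LOWER BOUND}\label{sec:lower}
Given a camouflage $\pi$, define two laws for a sample of pairs $(x_i,b_i)$.
\begin{itemize}[nolistsep]
\item Under $\mathbb P$, draw a uniform unit vector $e$. Independently for each $i$, draw $(t_i,b_i)\sim\pi$ and $x_i\sim N(t_ie,I_d-ee^\top)$.
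\item Under $\mathbb Q$, draw the $b_i$ from the same marginal, and independently draw $x_i\sim N(0,I_d)$.
\end{itemize}

\begin{theorem}[\textbf{Low-degree hardness below the threshold}]\label{thm:lower}
Fix any of the four models, an integer $m\ge1$ and $0<\alpha<\alpha_m$. Let $m'=m+1$ for forgeable features and $m'=m+\frac12$ for trusted features. There is a camouflage for which the following hold as $n,d\to\infty$.
\begin{enumerate}[nolistsep,label=(\alph*)]
\item Suppose an algorithm solves noiseless instances of size $n$, either of the one-column problem or of the rank-one matrix problem, with unit-norm parameter. Here solving means returning, with probability at least $0.9$, a list of $\mathrm{poly}(n)$ candidates with one within $\alpha^{3/2}/16$ of the truth. Then, with polynomial overhead, there is a test on $2n$ pairs that accepts with probability at least $0.9-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$.
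\item Let $f\in L_2(\mathbb Q)$ be a polynomial of degree at most $D$ in $x_1,\dots,x_n$, whose coefficients are arbitrary functions of $b_1,\dots,b_n$. If $n=o((d/D)^{m'})$, then, uniformly in $f$,
\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With forgeable features and $\alpha_m<\alpha<\alpha_{m-1}$, the upper and lower exponents are both $m$. For list-decodable regression with $1/\alpha$ not an integer, this exponent is $\lfloor1/\alpha\rfloor$; when it equals one, the lower bound is just a dimension count. With trusted features, $\alpha_m$ is the sharp threshold throughout $d^m\log d\ll n\ll(d/D)^{m+1/2}$. In particular, the threshold for decoding Gaussian codes of constant rate lies between $0.261$ and $0.48$, although every error fraction below $1/2$ is information-theoretically decodable.
\end{remark}

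\begin{proof}
Take an admissible camouflage of order $k=2m'-1$ with clean mass above $\alpha$. It exists by Proposition~\ref{prop:values}(a) for forgeable features, and by the definition of $\alpha_m$ for trusted features.

(a) We first realize $\mathbb P$ within the model, with $w^*=e$. Draw a genuine $x$, put $t=\ip xe$, and with probability $\rho(t)$ declare the pair clean and set $b=t$. Otherwise use the measure $\pi'$ obtained by subtracting from $\pi$ the measure in (C1). With forgeable features, draw a new $(t,b)$ from the normalized $\pi'$ and change the coordinate of $x$ along $e$ to this $t$. With trusted features, $\pi'$ has $t$-marginal $(1-\rho)\gamma$, so we keep $x$ and draw $b$ from $\pi'$ given $t$.

The clean set has size at least $\alpha n$ with probability $1-o(1)$. It is independent of the genuine features when $\rho$ is constant. To obtain a matrix instance, draw Gaussian $y_j$, fix a unit vector $e'$, and set $M_{ij}=b_i\ip{y_j}{e'}$. Then $W^*=ee'^\top$ and $\Omega=G\times[n]$, and a candidate $\widehat W$ gives the vector $\widehat We'$.

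Run the algorithm on the first $n$ pairs. Accept if some candidate $v$ with $\|v\|\ge1/2$ satisfies $|b_i-\ip{x_i}v|\le\alpha/8$ on at least $\alpha n/2$ of the other $n$ pairs. Under $\mathbb Q$, $\ip{x_i}v$ is Gaussian and independent of $b_i$, so each pair passes with probability at most $\alpha/4$. Under $\mathbb P$, if $\|v-e\|\le\alpha^{3/2}/16$, Chebyshev's inequality shows that each pair passes with probability at least $\alpha-\alpha/4$. Hoeffding's inequality and a union bound over the list prove (a).

(b) Expand
\[
f=\sum_{|\mathbf k|\le D}\Big\langle f_{\mathbf k}(b),\bigotimes_iH_{k_i}(x_i)\Big\rangle,
\]
where $\mathbf k=(k_1,\dots,k_n)$, $|\mathbf k|=\sum_ik_i$, and $f_{\mathbf k}$ is symmetric within each block. By orthogonality, $\mathrm{Var}_{\mathbb Q}f\ge\sum_{\mathbf k\ne0}\E\|f_{\mathbf k}\|_F^2$.

Put $\mu_j(b)=\E_\pi[h_j(t)\mid b]$. Then $\mu_0=1$, and $\mu_j=0$ for $1\le j\le k$. By (C2) and Jensen's inequality, $\E\mu_j^2\le C_\pi$ for all $j$, for some $C_\pi\ge1$. Under $\mathbb P$ we have $\E[H_j(x_i)\mid b_i,e]=\mu_j(b_i)e^{\otimes j}$. Indeed, the part of $x_i+\mathrm ig$ orthogonal to $e$ is a circular complex Gaussian vector, whose tensor powers have mean zero. The $b_i$ are independent of $e$, so Cauchy--Schwarz gives
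\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|^2\le\mathrm{Var}_{\mathbb Q}f\cdot\sum_{1\le|\mathbf k|\le D}\big\|\E e^{\otimes|\mathbf k|}\big\|_F^2\prod_i\E\mu_{k_i}^2.
\]
For an independent copy $\tilde e$ of $e$, we have $\|\E e^{\otimes j}\|_F^2=\E\ip e{\tilde e}^j\le(j/d)^{j/2}$. A term with $|\mathbf k|=j$ vanishes unless every nonzero $k_i$ is at least $k+1=2m'$. There are at most $2^j$ choices for the sequence of nonzero values, and at most $n^{j/(2m')}$ choices for their positions. The sum is therefore at most
\[
\sum_{j=1}^D\Big(2C_\pi\,n^{1/(2m')}\sqrt{D/d}\Big)^j=o(1).\qedhere
\]
\end{proof}

\section{CONCLUSION}
With Gaussian features and $n$ a large enough power of $d$, inductive robust PCA can be list-decoded in polynomial time at every constant corruption rate below one. A scalar moment problem determines the threshold at each integer power, with matching low-degree lower bounds. Several questions remain.
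\begin{enumerate}[nolistsep]
\item For trusted features we have no closed form for $\alpha_m$, the constants in the algorithm come from a compactness argument, and the range $d^{m+1/2}\le n\le d^{m+1}$ is unresolved. The boundary $\alpha=\alpha_m$ is open in all four models.
\item Our hard instances have rank one and corrupt whole rows. Under separate budgets for each row and column the algorithm still applies, but low rank may permit a smaller $n$.
\item It would be valuable to treat non-Gaussian features, and to derive the lower bounds by reduction from a standard hardness assumption.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem[Akhiezer(1965)]{akhiezer} N. Akhiezer. \textit{The Classical Moment Problem}. Oliver and Boyd, 1965.
\bibitem[Cand\`es et al.(2011)]{clmw} E. Cand\`es, X. Li, Y. Ma, J. Wright. Robust principal component analysis? \textit{J. ACM}, 2011.
\bibitem[Cand\`es and Tao(2005)]{ct} E. Cand\`es, T. Tao. Decoding by linear programming. \textit{IEEE Trans. Inf. Theory}, 2005.
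\bibitem[Chandrasekaran et al.(2011)]{cspw} V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky. Rank-sparsity incoherence for matrix decomposition. \textit{SIAM J. Optim.}, 2011.
\bibitem[Charikar et al.(2017)]{csv} M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. \textit{STOC}, 2017.
\bibitem[Chiang et al.(2016)]{chiang} K.-Y. Chiang, C.-J. Hsieh, I. Dhillon. Robust principal component analysis with side information. \textit{ICML}, 2016.
\bibitem[Damian et al.(2024)]{damian} A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. \textit{COLT}, 2024.
\bibitem[Diakonikolas et al.(2016)]{dkklms} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. \textit{FOCS}, 2016.
\bibitem[Diakonikolas et al.(2017)]{dks} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \textit{FOCS}, 2017.
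\bibitem[Diakonikolas et al.(2021)]{dkpps} I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. \textit{NeurIPS}, 2021.
\bibitem[Diakonikolas et al.(2025)]{dikz} I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.
\bibitem[Dwork et al.(2007)]{dmt} C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. \textit{STOC}, 2007.
\bibitem[Gopalan et al.(2011)]{ggr} P. Gopalan, V. Guruswami, P. Raghavendra. List decoding tensor products and interleaved codes. \textit{SIAM J. Comput.}, 2011.
\bibitem[Hsu et al.(2011)]{hkz} D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. \textit{IEEE Trans. Inf. Theory}, 2011.
\bibitem[Jia and Vijayaraghavan(2026)]{jv} H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
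\bibitem[Karmalkar et al.(2019)]{kkk} S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. \textit{NeurIPS}, 2019.
\bibitem[Karmalkar and Price(2019)]{kp} S. Karmalkar, E. Price. Compressed sensing with adversarial sparse noise via L1 regression. \textit{SOSA}, 2019.
\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux, M. Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Li and Liang(2018)]{ll} Y. Li, Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. \textit{COLT}, 2018.
\bibitem[Mao and Wein(2025)]{mw} C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. \textit{Bernoulli}, 2025.
\bibitem[Netrapalli et al.(2014)]{netrapalli} P. Netrapalli, U.N. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain. Non-convex robust PCA. \textit{NeurIPS}, 2014.
\bibitem[Niranjan et al.(2017)]{nrt} U.N. Niranjan, A. Rajkumar, T. Tulabandhula. Provable inductive robust PCA via iterative hard thresholding. arXiv:1704.00367, 2017.
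\bibitem[Raghavendra and Yau(2020)]{ry} P. Raghavendra, M. Yau. List decodable learning via sum of squares. \textit{SODA}, 2020.
\bibitem[Tropp(2016)]{tropp} J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. \textit{High Dimensional Probability VII}, 2016.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zadik et al.(2022)]{zswb} I. Zadik, M.J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. \textit{COLT}, 2022.
\end{thebibliography}

\appendix
\section{PROOFS: REGULARITY}\label{app:regular}
\subsection{Proof of Lemma~\ref{lem:regular}}
\begin{proof}
For a class of sets of VC dimension $v$ and $N$ independent samples, the expected maximum deviation of the counts from their means is $O(\sqrt{vN})$ \citep[Section 8.3]{vershynin}. The sets in (R2) are intersections of two halfspaces, so $v=O(d)$. For each $G$, the expected deviation is thus at most $\eta n/2$ when $C$ is large. By the bounded differences inequality, (R2) fails for some $G$ with probability at most $(n+1)\exp(-\eta^2n/2)$.

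Fix $k\le2m$ and write $X_i=H_k(x_i^\circ)$. With independent random signs $\varepsilon_i$, put $\Xi=\E\|\frac1n\sum_i\varepsilon_iX_i\|$. Symmetrization and the contraction principle \citep{lt} give
\[
\E\Big\|\frac1n\sum_iX_i\Big\|\le2\Xi,\qquad
\E\sup_{\|P\|_*\le1}\frac1n\sum_i\big(|\ip P{X_i}|-\E|\ip P{X_i}|\big)\le2\Xi.
\]
The supremum is nonnegative, and $\E|\ip P{X_i}|\le\|P\|_F$ by \eqref{eq:hermite}. By Markov's inequality, (R1) and (R3) follow once $\Xi$ is a small enough constant.

For independent centered $d_1\times d_2$ matrices $Y_i$, \citet{tropp} shows that
\[
\E\Big\|\sum_iY_i\Big\|=O\Big(\sqrt{V\log(d_1+d_2)}+\big(\E\max_i\|Y_i\|^2\big)^{1/2}\log(d_1+d_2)\Big),
\]
where $V=\max(\|\sum_i\E Y_iY_i^\top\|,\|\sum_i\E Y_i^\top Y_i\|)$. Take $Y_i=\varepsilon_iX_i$, so that $d_1,d_2\le d^m$. For a unit vector $a$, each coordinate of $X_i^\top a$ has second moment at most one by \eqref{eq:hermite}. The same holds on the other side, so $V\le nd^m$. The definition of $H_k$ gives $\|H_k(x)\|_F=O((\|x\|^2+d)^{k/2})$. Gaussian concentration then gives $(\E\max_i\|X_i\|^2)^{1/2}=O((d+\log n)^m)$. Therefore
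\[
\Xi=O\Big(\sqrt{d^m\log(2d)/n}+(d+\log n)^m\log(2d)/n\Big),
\]
which is small when $n\ge Cd^m\log(2d)$.

For $m=1$ we have $H_1(x)=x$ and $H_2(x)=(xx^\top-I)/\sqrt2$. Split the sum according to the signs and use the Gaussian covariance bound $\E\|\sum_{i\le N}(x_ix_i^\top-I)\|=O(\sqrt{dN}+d)$ \citep[Section 4.7]{vershynin}. This gives $\Xi=O(\sqrt{d/n}+d/n)$.
\end{proof}

\section{PROOFS: THRESHOLDS}\label{app:values}
\subsection{Proof of Proposition~\ref{prop:values}}
\begin{proof}
The level $\lambda$ exists because $K$ is a nonconstant polynomial with $\int K\,d\gamma>1$.

\textit{Upper bounds.} For a camouflage of order $2m$, \eqref{eq:expand} and (C3) give $\E_\pi p_b(t)=1$. Since $p_b\ge0$ and $p_t(t)=K(t)$, (C1) gives
\begin{equation}\label{eq:budget}
\int\rho K\,d\gamma\le1.
\end{equation}
For constant $\rho$ this says $\rho\le1/(m+1)$. In general, $\lambda\rho\le\rho K+(\lambda-K)_+$, and integrating gives $\int\rho\,d\gamma\le\gamma(K\le\lambda)$. These bounds hold for both forgeable and trusted features.

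To estimate the adaptive value, use Mehler's formula
\[
S(z):=\sum_{j\ge0}z^jh_j(t)^2=(1-z^2)^{-1/2}\exp\Big(\frac{zt^2}{1+z}\Big).
\]
Let $z=\exp(-4/m)$ and $t^2\le m/2$. Then $S(z)\le\sqrt2\exp(2)\,S(z^2)$, so
\[
K(t)\ge S(z^2)-z^mS(z)\ge S(z^2)/2\ge\sqrt m/8.
\]
Hence $\gamma(K\le\lambda)\le8/\sqrt m+\gamma(t^2>m/2)\le10/\sqrt m$.

\textit{A general construction.} Fix a profile $\rho$. Suppose that for each $b$ with $\rho(b)>0$ we have a number $q(b)$ and a function $f_b(t)$, measurable in $(b,t)$, such that $0\le f_b\le Cq(b)$ for one constant $C$, and
\begin{equation}\label{eq:cover}
p(b)+\int pf_b\,d\gamma=q(b)\int p\,d\gamma\qquad\text{for all polynomials $p$ of degree at most $k$.}
\end{equation}
Define
\[
\pi(dt,db)=\rho(b)\gamma(db)\big(\delta_b(dt)+f_b(t)\gamma(dt)\big)+u(t)\gamma(dt)\gamma(db).
\]
The first term has mass $\int\rho q\,d\gamma$. Its $t$-marginal has density $\phi(t)=\rho(t)+\int\rho(b)f_b(t)\gamma(db)$ with respect to $\gamma$. By \eqref{eq:cover}, $\int\phi h_j\,d\gamma=0$ for $1\le j\le k$. We use two choices of $u$.
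\begin{enumerate}[nolistsep,label=(\roman*)]
\item If $\int\rho q\,d\gamma\le1$, take the constant $u=1-\int\rho q\,d\gamma$. Then $\phi\le1+C$, and $\pi$ is a camouflage of order $k$.
\item If $\phi\le1$, take $u=1-\phi$. Then $\pi$ is a camouflage of order $k$ with $t\sim\gamma$.
\end{enumerate}
We also use the following selection fact. A compact subset of the interior of a finite-dimensional convex set lies in the convex hull of finitely many points of that set. This hull is a finite union of simplices, so convex weights can be chosen measurably.

\textit{Forgeable features.} Let $k=2m+1$. Let $\rho_0\equiv1/(m+1)$ in the oblivious model and $\rho_0=\one(K\le\lambda)$ in the adaptive model. For $\varepsilon\in(0,1/2)$ put $\rho=(1-2\varepsilon)\rho_0$, so that $\int\rho K\,d\gamma=1-2\varepsilon$. It suffices to build a camouflage of order $k$ with this profile.

For $|b|\le B$, put $q(b)=(1+\varepsilon)K(b)$. On polynomials of degree at most $k$, consider the convex cone of functionals $p\mapsto\int pf\,d\gamma$ with $f\ge0$ bounded. We claim that the functional $p\mapsto q(b)\int p\,d\gamma-p(b)$ lies in its interior.

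If not, separation gives a nonzero polynomial $p\ge0$ with $q(b)\int p\,d\gamma\le p(b)$. A nonnegative polynomial of degree at most $2m+1$ is a sum of squares of polynomials of degree at most $m$. Applying Cauchy--Schwarz in the Hermite basis to each square gives $p(b)\le K(b)\int p\,d\gamma$. This contradicts $q(b)>K(b)$. The selection fact now gives uniformly bounded functions $f_b\ge0$ satisfying \eqref{eq:cover} for $|b|\le B$.

For $|b|>B$, fix bounded functions $\psi_0,\dots,\psi_k$ with $\int\psi_jh_l\,d\gamma=\one(j=l)$ for $j,l\le k$. They exist because $h_0,\dots,h_k$ are linearly independent on $[-1,1]$. Put
\[
q(b)=\sum_j|h_j(b)|\,\|\psi_j\|_\infty,\qquad f_b=q(b)-\sum_jh_j(b)\psi_j.
\]
Then $0\le f_b\le2q(b)$ and \eqref{eq:cover} holds. This $q$ grows polynomially, so $\int_{|b|>B}q\,d\gamma\le\varepsilon$ for large $B$. Thus $\int\rho q\,d\gamma\le(1+\varepsilon)(1-2\varepsilon)+\varepsilon\le1$, and (i) applies. This proves both exact values and the claim about order $2m+1$.

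\textit{Trusted features.} Again let $k=2m+1$, and define
\[
\Lambda(b)=\sup\Big\{|p(b)|:\deg p\le k,\ \int|p|\,d\gamma\le1\Big\}.
\]
By Hahn--Banach, each functional of norm at most $2$ on this subspace of $L_1(\gamma)$ is integration against a function bounded by $2$. Apply the selection fact to the unit ball of functionals. It gives measurable $\psi_b$ with $\|\psi_b\|_\infty\le2\Lambda(b)$ and $\int p\psi_b\,d\gamma=p(b)$. Take $q=2\Lambda$ and $f_b=q(b)-\psi_b$. Then \eqref{eq:cover} holds, $0\le f_b\le4\Lambda(b)$, and
\begin{equation}\label{eq:phi}
\phi\le\sup\rho+4\int\rho\Lambda\,d\gamma.
\end{equation}

To bound $\Lambda$, let $N=4m+7$ and take norms with respect to Lebesgue measure. Any $g=p\varphi$ with $\deg p\le k+2$ is a combination of eigenfunctions of $-d^2/dt^2+t^2$ with eigenvalues at most $N$. So
\[
\|g'\|_2^2+\|tg\|_2^2\le N\|g\|_2^2,\qquad \|g\|_\infty^2\le\|g\|_2\|g'\|_2\le\sqrt N\|g\|_2^2.
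\]
Now let $\deg p\le k$ and $\|g\|_1\le1$. Since $\|g\|_2^2\le\|g\|_\infty$, we get $\|g\|_2^2\le\|g\|_\infty\le\sqrt N$. Applying the inequalities to $g$, $tg$ and $t^2g$ gives $\|t^2g\|_\infty^2\le N^{5/2}\|g\|_2^2\le N^3$. Hence
\[
\Lambda(b)\varphi(b)\le\sqrt N\min(1,N/b^2),\qquad\int\Lambda\,d\gamma\le4N.
\]
By \eqref{eq:phi}, choice (ii) applies to $\rho\equiv1/(17N)$ and to $\rho=\one_{[-1,1]}/(9\sqrt N)$. These profiles have clean masses of order $1/m$ and $1/\sqrt m$. This proves the first claim of (b). It also gives the lower estimate in $\Theta(m^{-1/2})$ in (a).

Finally, take $k=2$, $z=1/\sqrt2$, $\rho=\one_{[-z,z]}$ and
\[
f_b(t)=\one(|t|>z)\,\frac{(1-b^2)/z-b\,\mathrm{sign}(t)}{2\varphi(z)},
\]
which is bounded and nonnegative for $|b|\le z$. We have
\[
\int_{|t|>z}|t|\,d\gamma=2\varphi(z),\qquad
\int_{|t|>z}(t^2-1)\,d\gamma=\int_{|t|\le z}(1-t^2)\,d\gamma=2z\varphi(z).
\]
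These identities give \eqref{eq:cover} with $q(b)=1+\int f_b\,d\gamma$, and they show that $\phi\equiv1$. So in the adaptive trusted model, $\alpha_1\ge\gamma([-z,z])=\mathrm{erf}(1/2)>0.52$.
\end{proof}

\end{document}
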